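# Tracing a Surface of Analytic Centers: a Short Proof of the Complexity Bound

Claude

*Autonomous unpublished manuscript*

We give a short proof of the complexity theorem of Nesterov and Nemirovski for their long-step surface-following method. The method minimizes a linear form over the set where another, nonnegative, linear form vanishes on a bounded convex domain with a self-concordant barrier, and it may start at any interior point of the domain. The method, the assumptions and the bounds are those of the original theorem. The proof follows the slacks of a single running average of the iterates.

Key words: Convex optimization, interior point methods, method of analytic centers, self-concordant barriers, infeasible start, complexity

## 1 Introduction

We are concerned with the convex program

$$\textit{minimize}\ \ c^Tx\ \ \textit{s.t.}\quad x\in G,\ \ f^Tx\le 0, \tag{1}$$

where $G\subset\mathbf R^n$ is a compact convex set with a nonempty interior, equipped with a $\vartheta$-self-concordant barrier $F$. A point $\widehat x\in\operatorname{int}G$ is given, and it is assumed that

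$$f^*\equiv\min_{x\in G}f^Tx\ge0 .$$

Thus (1) is feasible exactly when $f^*=0$. The choice $f=0$ gives a problem with a strictly feasible, though possibly badly centered, starting point.

The polynomial time method of centers of Renegar (1988) follows a curve of analytic centers. For Linear Programming with an infeasible start, Mizuno, Todd and Ye (1995) studied a surface of centers. Nesterov and Nemirovski (1998), cited below as [NN], solve (1) by moving along a three-parameter surface through $\widehat x$, so that centering, feasibility and optimality are pursued together. Their complexity theorem ([NN], Theorem 5.1; we use the numbering of the manuscript version) states that the method detects infeasibility or reaches a prescribed accuracy in $O(\sqrt\vartheta)$ steps, up to a logarithmic factor and for fixed tolerances. Nemirovski (1997) traces a two-parameter surface to solve fractional problems. Karimi and Tunçel (2020) obtain infeasible-start bounds for different, primal-dual, methods. We know of no proof of the theorem of [NN] other than the original one.

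That proof has eleven parts. It works with three marginal functions $t_j^*(t)$, each the optimal value of a convex program depending on the parameter $t$ of the surface. Their evolution is controlled by a lemma on "safe" directions, which occupies an appendix, by the potential $(t_1-t_1^*(t))/t_2^{32}$, and by a lemma on one more parametric program.

The proof given here needs none of these objects. We carry one point $y^i$, a running average of the iterates, through the entire process. Its three slacks obey an explicit linear recurrence, and approximate centrality makes the slacks of the current iterate at least one sixth of them. These two facts give all the growth estimates at once (Lemma 4.1). The convex combination that defines $y^i$ does occur in part $6^0.2$ of the original proof, where it is applied for one step to a freshly chosen minimizer in order to estimate $t_1^*$. The new observation is that if the combination is iterated from $\widehat x$, it controls all three slacks, and no minimizers are needed.

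Section 2 recalls the textbook properties of self-concordant functions, which are the only results we use without proof, and derives three short lemmas. Section 3 treats the stepsize test; it condenses the corresponding argument of [NN] and is included for completeness. Section 4 contains the method, the averaging lemma and the theorem. We do not revisit the estimates of [NN] on the length of long steps for regular barriers, on which the theorem does not depend.

## 2 The surface of analytic centers: preliminaries

### 2.1 Self-concordant functions and barriers

Let $Q$ be a nonempty open convex set. A convex $C^3$ function $\Psi$ on $Q$ is *self-concordant* (s.-c.) if it tends to $\infty$ at the boundary points of $Q$ and $|D^3\Psi[h,h,h]|\le2(D^2\Psi[h,h])^{3/2}$. It is a *$\nu$-self-concordant barrier* ($\nu$-s.-c.b.) for $\operatorname{cl}Q$, $\nu\ge1$, if also $(D\Psi[h])^2\le\nu D^2\Psi[h,h]$.

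Barriers are preserved by affine substitutions and by summation, in which their parameters add up. The function $-\nu\ln s$ is a $\nu$-s.-c.b. for $\mathbf R_+$. If $Q$ is bounded, $\Psi''$ is nondegenerate. We write

$$|h|_A=(h^TAh)^{1/2},\qquad \rho(r)=-\ln(1-r)-r,$$

and $O(1)$ stands for positive absolute constants. The facts just listed and those in the next statement can be found in Nesterov and Nemirovski (1994), Chapter 2; see also Nesterov (2004), Chapter 4.

**Proposition 2.1** *Let $\Psi$ be s.-c. on $Q$ with nondegenerate Hessian, let $u\in Q$, and put $|h|=|h|_{\Psi''(u)}$.*

(i) [Dikin ellipsoid] *If $|h|<1$, then $u+h\in Q$ and $\Psi(u+h)\le\Psi(u)+h^T\Psi'(u)+\rho(|h|)$.*

(ii) [growth of the gradient] *If $u+h\in Q$, then $h^T[\Psi'(u+h)-\Psi'(u)]\ge|h|^2/(1+|h|)$.*

(iii) [barrier inequality] *If $\Psi$ is a $\nu$-s.-c.b., then $(v-u)^T\Psi'(u)\le\nu$ for all $v\in\operatorname{cl}Q$.*

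(iv) [Legendre transformation] *The function $\Psi_*(s)=\sup_{v\in Q}\{s^Tv-\Psi(v)\}$ is s.-c. on its domain, which is open. At $s=\Psi'(u)$ one has $\Psi(u)+\Psi_*(s)=u^Ts$, $\Psi_*'(s)=u$ and $\Psi_*''(s)=[\Psi''(u)]^{-1}$.*

(v) [damped Newton method] *Let $Q$ be bounded, $0<\kappa\le1/8$, and $\lambda(v)=|\Psi'(v)|_{[\Psi''(v)]^{-1}}$. Started at $u$, the iteration $v\mapsto v-(1+\lambda(v))^{-1}[\Psi''(v)]^{-1}\Psi'(v)$ stays in $Q$ and reaches a point with $\lambda(v)\le\kappa$ within $O(1)\{\Psi(u)-\min_Q\Psi+\ln\ln(1/\kappa)\}$ steps.*

The following is a variant of Nesterov (2004), Theorem 4.2.5, with essentially the same proof.

**Lemma 2.1** *In the setting of Proposition 2.1, let $\Psi$ be a $\nu$-s.-c.b. If $u+h\in\operatorname{cl}Q$ and $h^T\Psi'(u)\ge-|h|/8$, then $|h|\le4\nu$.*

**Proof.** We may assume that $|h|>1$. Put $e=h/|h|$, so that $u+e\in Q$. By (ii), $e^T\Psi'(u+e)\ge\frac12-\frac18$. Now (iii), applied at $u+e$ with $v=u+h$, gives $\frac38(|h|-1)\le\nu$. ■

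### 2.2 The surface and the starting point

Let $\gamma_1=|c|_{[F''(\widehat x)]^{-1}}$ and $\gamma_2=|f|_{[F''(\widehat x)]^{-1}}$. If $c$ or $f$ vanishes, we take the corresponding $\gamma_j$ to be $1$, which keeps the starting slack positive. Set

$$d=-\vartheta^{-1}F'(\widehat x)-\gamma_1^{-1}c-\gamma_2^{-1}f,\qquad \widehat t=(c^T\widehat x+\gamma_1,\ f^T\widehat x+\gamma_2,\ d^T\widehat x+1).$$

Write $(c_1,c_2,c_3)=(c,f,d)$. For $t\in\mathbf R^3$ define the *slacks* $\Delta_j(t,x)=t_j-c_j^Tx$ and

$$G_t=\{x\in G\mid\Delta_j(t,x)\ge0,\ j=1,2,3\},\qquad F(t,x)=F(x)-\vartheta\sum_{j=1}^3\ln\Delta_j(t,x).$$

We regard $F(t,x)$ as $+\infty$ unless $x\in\operatorname{int}G$ and all the slacks are positive. When its domain is nonempty, $F(t,\cdot)$ is a $4\vartheta$-s.-c.b. for $G_t$. The minimizers of these barriers form the *surface of analytic centers*. By the choice of $d$, the minimizer for $t=\widehat t$ is $\widehat x$.

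Fix tolerances $\kappa\in(0,1/8]$ and $\overline\kappa>2\rho(\kappa)-\kappa^2$. A pair $(t,x)$ is *$\kappa$-close* to the surface if $F(t,x)<\infty$ and

$$\lambda(t,x)\equiv|\nabla_xF(t,x)|_{H^{-1}}\le\kappa,\qquad H=\nabla_x^2F(t,x).$$

Multiplying $(c,t_1)$ or $(f,t_2)$ by a positive number adds a constant to $F(t,x)$. It affects neither $d$, nor the method of Section 4.1, nor the assertions of Theorem 4.1. *We therefore assume that $\gamma_1=\gamma_2=1$*, so that all three slacks of $(\widehat t,\widehat x)$ equal $1$.

The complexity bounds involve the variation $\mathrm V_G(e)=\max_Ge^Tx-\min_Ge^Tx$ of a linear form and the *asymmetry coefficient* $[G:\widehat x]\ge1$. The latter is the least $\alpha>0$ such that $\widehat x-(z-\widehat x)/\alpha\in G$ for all $z\in G$. Put

$$M=24\,\vartheta\,[G:\widehat x].$$

**Lemma 2.2** *One has $\mathrm V_G(c_j)\le M$ for $j=1,2,3$. If $c\ne0$, then $\mathrm V_G(c)\ge1$. If $f\neq0$, then $\widehat t_2\le f^*+\mathrm V_G(f)$.*

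**Proof.** Let $z\in G$, $h=z-\widehat x$ and $\alpha=[G:\widehat x]$. Both displacements $h$ and $-h/\alpha$ keep $\widehat x$ in $G$, and one of them has a nonnegative inner product with $F'(\widehat x)$. By Lemma 2.1, $|h|_{F''(\widehat x)}\le4\vartheta\alpha$. In the dual norm, $c$, $f$ and $\vartheta^{-1}F'(\widehat x)$ have length at most $1$, so $d$ has length at most $3$. Hence $|c_j^Th|\le M/2$.

The other two claims hold because $G$ contains the closed Dikin ellipsoid of $F$ at $\widehat x$. Indeed, for $j=1,2$ and $c_j\ne0$, the maximum of $c_j^Tx$ over this ellipsoid is $c_j^T\widehat x+1=\widehat t_j$. ■

### 2.3 Slacks near the surface

The next statement, a version of [NN], Corollary 4.1, is all that we need to know about $\kappa$-close pairs.

**Lemma 2.3** *If $(t,x)$ is $\kappa$-close and $z\in G_t$, then*

$$|z-x|_H\le16\vartheta\qquad\text{and}\qquad\Delta_j(t,z)\le6\Delta_j(t,x),\quad j=1,2,3. \tag{2}$$

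**Proof.** Let $h=z-x$. Since $h^T\nabla_xF(t,x)\ge-|h|_H/8$, Lemma 2.1 with $\nu=4\vartheta$ gives the first inequality. Consequently

$$-2\vartheta\le h^T\nabla_xF(t,x)=h^TF'(x)+\vartheta\sum_{j=1}^3\Big(1-\frac{\Delta_j(t,z)}{\Delta_j(t,x)}\Big).$$

By Proposition 2.1.(iii), $h^TF'(x)\le\vartheta$. So the three nonnegative ratios add up to at most $6$. ■

## 3 Dual bounds and acceptable stepsizes

### 3.1 The updating scheme

To certify long steps, [NN] assumes that $F(x)=\Phi(Bx+b)$, where $\Phi$ is a $\vartheta$-s.-c.b. with nondegenerate Hessian whose Legendre transformation can be computed. Computability matters only for carrying out the test below; the arguments apply to any $F$ on taking $\Phi=F$. We have $F(t,x)=\Psi(\sigma t+\pi x+\beta)$ with

$$\Psi(u_1,u_2,u_3,u')=-\vartheta\sum_{j=1}^3\ln u_j+\Phi(u'),\qquad \sigma t+\pi x+\beta=\big(\Delta_1(t,x),\Delta_2(t,x),\Delta_3(t,x),Bx+b\big).$$

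Given a $\kappa$-close pair $(t,x)$ and a direction $\delta t\ne0$, put

$$u=\sigma t+\pi x+\beta,\quad s=\Psi'(u),\quad A=\Psi''(u),\quad \xi=H^{-1}\pi^Ts,\quad\delta x=-H^{-1}\pi^TA\sigma\delta t,$$

and note that $H=\pi^TA\pi$. A stepsize $r$ determines the *forecast*

$$X(r)=(t^+,\widetilde x)=(t+r\delta t,\ x-\xi+r\delta x).$$

The stepsize is *proper* if $F(t^+,\widetilde x)$ is finite and exceeds $\min_yF(t^+,y)$ by at most $\overline\kappa$. The *predictor step* moves to the forecast given by a proper stepsize. The *corrector step* applies the damped Newton method to $F(t^+,\cdot)$, starting from $\widetilde x$, until a $\kappa$-close pair $(t^+,x^+)$ is obtained.

To recognize proper stepsizes, one forms

$$h(r)=-\pi\xi+r(\sigma\delta t+\pi\delta x),\qquad S(r)=s+Ah(r),$$

$$v(r)=F(X(r))+\Psi_*(S(r))-(\sigma t^++\beta)^TS(r).$$

The *Basic Test* accepts $r$ when $v(r)\le\overline\kappa$; here $v(r)=+\infty$ if either function is evaluated outside its domain.

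### 3.2 What the test accepts

The function $2\rho(\chi)-\chi^2=2\sum_{k\ge3}\chi^k/k$ increases from $0$ to $\infty$ on $[0,1)$. Hence there is a unique $\omega_*\in(0,1)$ such that it takes the value $\overline\kappa$ at $\chi=\sqrt{\kappa^2+\omega_*^2}$.

**Proposition 3.1** *Every stepsize accepted by the Basic Test is proper. The test accepts all $r$ with*

$$|r|\le r^*\equiv\omega_*\Big(\vartheta\sum_{j=1}^3\frac{(\delta t_j)^2}{\Delta_j^2(t,x)}\Big)^{-1/2}. \tag{3}$$

**Proof.** Write $h=h(r)$ and $S=S(r)$. The definitions of $\delta x$ and $\xi$ give $\pi^TA(\sigma\delta t+\pi\delta x)=0$ and $\pi^TS=0$. By Fenchel's inequality, $F(t^+,y)\ge(\sigma t^++\beta)^TS-\Psi_*(S)$ for every $y$, which proves the first claim.

The vector $\sigma\delta t+\pi\delta x$ is the component of $\sigma\delta t$ that is $A$-orthogonal to the image of $\pi$. Also $|\pi\xi|_A=\lambda(t,x)$ and $r^*=\omega_*/|\sigma\delta t|_A$. Under (3) we therefore have

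$$\chi^2\equiv|h|_A^2=\lambda^2(t,x)+r^2|\sigma\delta t+\pi\delta x|_A^2\le\kappa^2+\omega_*^2<1 .$$

Since $\pi^TS=0$, the quantity subtracted in $v(r)$ equals $(u+h)^T(s+Ah)$. Expanding it and using Proposition 2.1.(iv), we get

$$v(r)=\big[\Psi(u+h)-\Psi(u)-h^T\Psi'(u)\big]+\big[\Psi_*(s+Ah)-\Psi_*(s)-(Ah)^T\Psi_*'(s)\big]-\chi^2 .$$

As $|Ah|_{\Psi_*''(s)}=\chi$, each bracket is at most $\rho(\chi)$ by Proposition 2.1.(i). Thus $v(r)\le2\rho(\chi)-\chi^2\le\overline\kappa$. ■

## 4 Solving the program by tracing the surface

### 4.1 The algorithm

The method of [NN] starts at $(t^0,x^0)=(\widehat t,\widehat x)$. Step $i$ receives the $\kappa$-close pair $(t,x)=(t^{i-1},x^{i-1})$. Within a step we abbreviate $\Delta_j=\Delta_j(t,x)$. The pair, and the step, are called *good* if $t_2\le16\Delta_2$, and *bad* otherwise.

1) [Infeasibility Test] If the pair is bad and

$$\Delta_j>36\vartheta\,|c_j|_{H^{-1}}\quad\text{for both } j=1 \text{ and } j=3, \tag{4}$$

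declare (1) infeasible and stop.

2) Otherwise take

$$\delta t=\begin{cases}(-\Delta_1,\,-\Delta_2,\,16\Delta_3),&\text{the pair is good},\\ (\Delta_1,\,0,\,16\Delta_3),&\text{the pair is bad}.\end{cases} \tag{5}$$

Choose any proper stepsize $r_i\in[r^*,1/8]$, for instance by a line search based on the Basic Test. Perform the predictor and the corrector steps to get $(t^i,x^i)$, with $t^i=t+r_i\delta t$.

For the directions (5), $r^*$ is $\omega_*/\sqrt{258\vartheta}$ or $\omega_*/\sqrt{257\vartheta}$. By Proposition 3.1, the choice $r_i=r^*$ is always available, and every permitted choice satisfies

$$\underline r\equiv\frac{\omega_*}{17\sqrt\vartheta}\le r_i\le\frac18 . \tag{6}$$

Note also that $t_2^i>f^Tx^i\ge f^*\ge0$ for all $i$.

### 4.2 The averaged iterates

We measure time by $\tau_i=r_1+\dots+r_i$, and denote by $a_i$ the part of this sum contributed by good steps ($\tau_0=a_0=0$). The following points are used in the analysis only:

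$$y^0=\widehat x,\qquad y^i=\begin{cases}(1-r_i)y^{i-1}+r_ix^{i-1},&\text{step } i \text{ is good},\\ y^{i-1},&\text{step } i\text{ is bad}.\end{cases}$$

**Lemma 4.1** *For every pair $(t^i,x^i)$ generated by the method, $y^i\in G_{t^i}$ and*

$$\Delta_1(t^i,y^i)\ge e^{(\tau_i-9a_i)/7},\qquad t_2^i\le\widehat t_2\,e^{-a_i/16},\qquad\Delta_3(t^i,y^i)\ge e^{\tau_i}. \tag{7}$$

**Proof.** For $i=0$ all three relations are equalities. Assume the claim for $i-1$, and put $r=r_i$. Let $p$ and $p^+$ be the vectors of slacks of $(t^{i-1},y^{i-1})$ and $(t^i,y^i)$. Slacks are affine functions of the pair, so (5) gives

$$p^+=\begin{cases}(1-r)p+r\,(0,\,0,\,17\Delta_3),&\text{the step is good},\\ p+r\,(\Delta_1,\,0,\,16\Delta_3),&\text{the step is bad}.\end{cases}$$

In particular $p^+\ge0$, and since $y^i\in G$, we get $y^i\in G_{t^i}$.

By Lemma 2.3, $\Delta_j\ge p_j/6$. Using $r\le1/8$ and $\ln(1+s)\ge s/(1+s)$ for $s>-1$, we find:

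- at any step, $p_3^+\ge(1+\frac{11}6r)p_3\ge e^{r}p_3$;
- at a good step, $p_1^+=(1-r)p_1\ge e^{-8r/7}p_1$ and $t_2^i=t_2-r\Delta_2\le e^{-r/16}t_2$;
- at a bad step, $p_1^+\ge(1+\frac16r)p_1\ge e^{r/7}p_1$ and $t_2^i=t_2$.

This yields (7) for $i$. ■

### 4.3 Complexity

Let $N^*$ be the number of the step at which the method stops, with $N^*=\infty$ if it never does. If (1) is feasible, let $c^*$ be its optimal value, and let $N(\varepsilon)$ be the least $i$ such that all iterates $x^k$ with $k>i$ satisfy

$$c^Tx^k-c^*\le\varepsilon\mathrm V_G(c),\qquad f^Tx^k\le\varepsilon\mathrm V_G(f). \tag{8}$$

**Theorem 4.1** ([NN], Theorem 5.1) *Under the assumptions on (1) made in Section 1, the following holds for every choice of stepsizes permitted in Section 4.1.*

(i) *Each corrector step takes at most $O(1)\{\overline\kappa+\ln\ln(1/\kappa)\}$ Newton iterations.*

(ii) *A feasible problem is never declared infeasible.*

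(iii) *If (1) is infeasible, then*

$$N^*\le O(1)\,\omega_*^{-1}\sqrt\vartheta\,\ln\Big(\frac{2\vartheta[G:\widehat x]\,(\mathrm V_G(f)+f^*)}{f^*}\Big).$$

(iv) *If (1) is feasible, then for all $\varepsilon\in(0,1)$*

$$N(\varepsilon)\le O(1)\,\omega_*^{-1}\sqrt\vartheta\,\ln\Big(\frac{2\vartheta[G:\widehat x]}{\varepsilon}\Big).$$

**Proof.** Since the stepsizes are proper, (i) is Proposition 2.1.(v). For (iii) and (iv) we shall use that $\ln(M\theta)\le5\ln(2\vartheta[G:\widehat x]\theta)$ whenever $\theta\ge1$.

$1^0$. *Correctness of the Infeasibility Test.* As in [NN], the point is that (4) makes the first and the third constraints of $G_t$ redundant. Suppose that (4) holds at $(t,x)$ and that $z$ is feasible, so that $f^Tz=0$. The segment $[x,z]$ lies in $G$. Let $w$ be its point in $G_t$ that is nearest to $z$. By (2) and (4),

$$\Delta_j(t,w)\ge\Delta_j-16\vartheta|c_j|_{H^{-1}}>0,\qquad j=1,3,$$

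while $\Delta_2(t,w)\ge\Delta_2>0$ because $f^Tz\le f^Tx$. All slacks of $w$ being positive, $w=z$. Now (2) gives $t_2=\Delta_2(t,z)\le6\Delta_2$. So the pair is good, and the method does not stop. This proves (ii).

$2^0$. *Infeasible problems.* Let $f^*>0$ and $K=(\mathrm V_G(f)+f^*)/f^*$. By (7) and Lemma 2.2, $f^*<t_2^i\le Kf^*e^{-a_i/16}$, whence

$$a_i\le16\ln K .$$

Put $T=144\ln K+21\ln M$. If $\tau_i\ge T$, then (2) and (7) give

$$\Delta_j(t^i,x^i)\ge\tfrac16\Delta_j(t^i,y^i)\ge\tfrac16M^3>18\vartheta M,\qquad j=1,3 .$$

The Dikin ellipsoid of $F(t^i,\cdot)$ at $x^i$ lies in $G$, so $|c_j|_{H^{-1}}\le\mathrm V_G(c_j)/2\le M/2$. Hence (4) holds at $(t^i,x^i)$.

It follows that a bad step can be completed only if it begins before time $T$. The stepsizes of the completed bad steps thus add up to at most $T+\frac18$, and those of the good steps to at most $16\ln K$. By (6), the method stops, and

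$$N^*\underline r\le T+16\ln K+\tfrac14\le160\ln(MK).$$

This proves (iii).

$3^0$. *Feasible problems: the objective.* Let $z$ be an optimal solution and $g_i=t_1^i-c^*=\Delta_1(t^i,z)$. We show by induction that

$$g_i\le M^3e^{-\tau_i/12}\qquad\text{for all } i. \tag{9}$$

Suppose first that $\tau_i\le\ln M+\frac18$; this includes $i=0$. The quantity $t_1-\min_Gc^Tx$ starts at no more than $M+1$. It is at least $\Delta_1$, so a step of size $r$ multiplies it by at most $1+r$. Therefore, as $M\ge24$,

$$g_ie^{\tau_i/12}\le(M+1)e^{13\tau_i/12}\le(M+1)(Me^{1/8})^{13/12}\le M^3 .$$

Otherwise $\tau_{i-1}\ge\ln M$. Let $(t,x)=(t^{i-1},x^{i-1})$. Then $\Delta_2(t,z)=t_2>0$, and by (7) and Lemma 2.2,

$$\Delta_3(t,z)\ge\Delta_3(t,y^{i-1})-M\ge0 .$$

If $g_{i-1}<-\Delta_1$, then $g_i\le g_{i-1}+r_i\Delta_1<0$, and (9) holds. If $g_{i-1}\ge-\Delta_1$, the midpoint of $[x,z]$ belongs to $G_t$. Applying (2) to it, we get $\Delta_j(t,z)\le12\Delta_j$ for all $j$. For $j=2$ this says that the step is good. For $j=1$ it then gives

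$$g_i=g_{i-1}-r_i\Delta_1\le(1-r_i/12)\,g_{i-1},$$

and (9) follows from the induction hypothesis.

$4^0$. *Feasible problems: the constraint.* By (7), (9) and Lemma 2.2,

$$e^{(\tau_i-9a_i)/7}\le\Delta_1(t^i,y^i)=g_i+c^T(z-y^i)\le M^3+M\le M^4 .$$

Thus $a_i\ge(\tau_i-28\ln M)/9$, and (7) yields

$$t_2^i\le\widehat t_2\,Me^{-\tau_i/144}. \tag{10}$$

Now let $\tau_i\ge144\ln(M/\varepsilon)$. From (9) and (10),

$$c^Tx^i-c^*<g_i\le\varepsilon,\qquad f^Tx^i<t_2^i\le\varepsilon\,\widehat t_2 .$$

By Lemma 2.2, $1\le\mathrm V_G(c)$ if $c\ne0$, and $\widehat t_2\le\mathrm V_G(f)$ if $f\ne0$. For a zero vector the corresponding inequality in (8) is trivial. So $x^i$ satisfies (8). Since $\tau_i\ge i\underline r$, we conclude that

$$N(\varepsilon)\,\underline r\le144\ln(M/\varepsilon),$$

which proves (iv). ■
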